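# On the Effect of the Window Length on the Redundancy of Codes that Correct Tandem Duplications in Nanopore Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the composition model of nanopore sequencing, a $q$-ary sequence of length $n$ is observed through the compositions of its windows of length $\ell$, and backtracking creates tandem duplications of length $k$ among these compositions. We ask how much redundancy a longer window saves when $t$ duplications must be corrected. We fix $q,k,t$, allow any $2\le\ell\le\sqrt n$, and measure redundancy up to an additive $O(\log\ell)$. We prove the lower bound $t\max\{\log_q n-\ell,0\}$, which for fixed $\ell$ settles the open case $\ell\nmid k$. This bound is attained when $t=1$, when $k=1$ and $t\le3$, and when $k=1$ and $\ell\le\frac12\log_q n$. With lists of size $\lceil\log_q n\rceil$ it is attained for all $k$ and $t$, up to a further $O(\log\log n)$. For unique decoding the savings are limited, since $\lfloor t/4\rfloor\log_q n$ symbols are always needed. For $\ell\ge(1+\varepsilon)\log_q n$ this second bound is tight when $t\le5$, and $(\lfloor t/2\rfloor-1)\log_q n$ symbols suffice for every $t\ge2$. The upper bounds are existence results.

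**Index Terms.** Nanopore sequencing, tandem duplication, sticky insertion, redundancy, list decoding

## I. Introduction

Data stored in DNA must eventually be read, and nanopore sequencers are an attractive way of reading it. Such a device measures a current that depends on the $\ell$ bases inside the pore, so it observes overlapping windows rather than single bases. The molecule may also stall or slip backwards, in which case some windows are measured again.

Banerjee et al. [1] studied a model in which each window reveals only its composition. The sequence of compositions is called the $\ell$-read vector. A closely related model describes transverse reads in domain wall memories [5]. For a single deletion in a binary read vector, a lower bound of $\log_2 n-\ell$ on the redundancy and a code of redundancy $\log_2(n+1)$ were given in [2]. Deletions have also been studied when each window is seen in full [11], [12], and when they occur only after long runs [6].

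A backward slip by $k$ positions is a tandem duplication of length $k$ in the read vector. The case $k=1$ is a stall, or sticky insertion. Codes for tandem duplications were developed by Jain et al. [7]. For $\ell=1$, Kovačević and Tan [8] showed that $t$ duplications cost $t\log_q n+O(1)$ redundant symbols. Yu, Ye and Schwartz [14] brought the problem to $\ell$-read vectors. They showed that this redundancy always suffices and that it is necessary when $\ell\mid k$. They also observed that the expression does not involve $\ell$.

There is reason to expect the window to matter. Every base affects the read twice, when it enters the pore and when it leaves it $\ell$ steps later. A duplication disturbs this spacing for all the bases in the pore at once, so most duplications give themselves away. A similar effect is exploited in racetrack memories with several heads [4], [10]. We therefore ask: *how much redundancy does a longer window save, and can a sufficiently long window make backtracking free?*

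We address this question for fixed $q,k,t$ and $2\le\ell\le\sqrt n$, up to an additive $O(\log\ell)$. There are two different obstacles. The first consists of duplications that turn a read vector into another read vector. They force redundancy $t(\log_q n-\ell)$, so each position of the window saves at most $t$ symbols. For fixed $\ell$, this removes the condition $\ell\mid k$ from the lower bound of [14]. We show that the full saving is achieved for one duplication of any length, for up to three sticky insertions, and for any fixed number of sticky insertions when $\ell\le\frac12\log_q n$. It is achieved for all $k$ and $t$, up to a further $O(\log\log n)$, if the decoder may output $\lceil\log_q n\rceil$ candidates.

The second obstacle does not fade as $\ell$ grows. A duplication that occurs as some bases enter the pore can be concealed by another that occurs as they leave. This forces redundancy $\lfloor t/4\rfloor\log_q n$. As a result, for every $k$ and for $\ell\sim\alpha\log_q n$ with $\alpha>1$, one duplication costs $o(1)$ symbols, two or three cost $\Theta(\log\log n)$, and four or five cost $\log_q n+O(\log\log n)$. Table I summarizes the results, including the ranges in which our bounds do not meet.

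Section II sets up the notation. Section III describes the pairs of sequences that the channel can confuse. Section IV studies the savings provided by the window, and Section V their limit. Section VI lists the remaining gaps.

## II. Preliminaries

Throughout, $q\ge2$, $k\ge1$ and $t\ge1$ are fixed, $n$ is sufficiently large, and $2\le\ell\le\sqrt n$. Logarithms are to base $q$. Implied constants depend only on $q,k,t$. Intervals are intervals of integers, and $[m]=[1,m]$. We write
$$\lambda\triangleq\max\{\log n-\ell,\,0\}.$$

Let $\mathsf z_0,\dots,\mathsf z_{q-1}$ be formal variables. For $\boldsymbol x\in\mathbb Z_q^n$, put $X_j=\mathsf z_{x_j}$ if $j\in[n]$, and $X_j=0$ otherwise. The window ending at $j$ has composition $R_j=X_{j-\ell+1}+\dots+X_j$. The *$\ell$-read vector* is $\mathcal R(\boldsymbol x)=(R_1,\dots,R_{n+\ell-1})$. It determines $\boldsymbol x$, because
$$R_j-R_{j-1}=X_j-X_{j-\ell}\qquad(j\in\mathbb Z).\tag{1}$$
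For a second sequence $\boldsymbol x'$ we write $X'_j$, $R'_j$, and so on.

A *duplication* maps $\boldsymbol{uvw}$ to $\boldsymbol{uvvw}$, where $|\boldsymbol v|=k$. Let $B(\boldsymbol x)$ be the set of vectors obtained from $\mathcal R(\boldsymbol x)$ by at most $t$ duplications.

**Definition 1.** Distinct $\boldsymbol x,\boldsymbol x'\in\mathbb Z_q^n$ are *confusable* if $B(\boldsymbol x)\cap B(\boldsymbol x')\ne\emptyset$. A code $\mathcal C\subseteq\mathbb Z_q^n$ has *list size $L$* if every vector lies in $B(\boldsymbol x)$ for at most $L$ codewords $\boldsymbol x$. Let $r_L(n,\ell)$ be the least redundancy $n-\log|\mathcal C|$ of such a code. Then $r(n,\ell)\triangleq r_1(n,\ell)$ is the optimal redundancy for correcting $t$ duplications.

**Example 2.** Take $q=2$, $k=1$, $\ell=4$, and
$$\boldsymbol x=0000\,1011\,0000,\qquad\boldsymbol x'=0000\,1101\,0000.$$
The read vectors agree outside positions $5,\dots,12$. There, the numbers of ones in the windows are $(1,1,2,3,2,2,1,0)$ and $(1,2,2,3,2,1,1,0)$. Two duplications turn either of these into $(1,1,2,2,3,2,2,1,1,0)$.

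We use the $k$-step derivative of [7] and the nucleus of [14]. Write the *derivative* of $\mathcal R(\boldsymbol x)$ as
$$(R_j-R_{j-k})_{j=1}^{n+\ell-1}=(y_1,0^{m_1},y_2,0^{m_2},\dots,y_N,0^{m_N}),\qquad y_i\neq0.$$
We call the run $0^{m_i}$ *gap $i$*. Let $p_i$ be the position of $y_i$, and let $p_{N+1}=n+\ell$. The *nucleus* of $\boldsymbol x$ is obtained by reducing every $m_i$ modulo $k$. Together with
$$\sigma(\boldsymbol x)\triangleq(\lfloor m_1/k\rfloor,\dots,\lfloor m_N/k\rfloor),$$
it determines $\boldsymbol x$.

Duplicating the $k$ entries that end at position $c$ is the same as inserting $0^k$ after position $c$ of the derivative. This preserves the nucleus and increases one entry of $\sigma$ by one. Hence confusable sequences have the same nucleus. Since they have the same length, the positive and negative parts of
$$\delta\triangleq\sigma(\boldsymbol x')-\sigma(\boldsymbol x)$$
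have the same $1$-norm, which is at most $t$.

The nucleus determines each $p_i\bmod k$. For $p_i\le j<p_{i+1}$ we have
$$R_j=\sum_{h\le i,\ p_h\equiv j\ (\mathrm{mod}\ k)}y_h.\tag{2}$$
Thus $R_j$ depends only on the nucleus, $i$, and $j\bmod k$. In particular, the nucleus and $i$ determine $R_{p_i}$.

We next identify the duplications that cannot be noticed. For $\boldsymbol x$ of length $m\ge k$, let $\partial\boldsymbol x=(x_j-x_{j-k}\bmod q)_{j=k+1}^m$. A *site* of $\boldsymbol x$ is a maximal run of zeros in $\partial\boldsymbol x$ of length at least $\ell-1$. To *extend* a site is to lengthen it by $k$ while keeping $x_1,\dots,x_k$ fixed.

**Lemma 3.** Let $\boldsymbol x$ and $\tilde{\boldsymbol x}$ have lengths $m\ge k$ and $m+k$. Then $\mathcal R(\tilde{\boldsymbol x})$ arises from $\mathcal R(\boldsymbol x)$ by one duplication if and only if $\tilde{\boldsymbol x}$ arises from $\boldsymbol x$ by extending a site. If the site ends at position $c$, the duplicated entries may be taken to end at $c$.

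*Proof.* A duplication of the entries ending at $c\in[k,m+\ell-1]$ means that $\tilde R_j=R_j$ for $j\le c$, and $\tilde R_j=R_{j-k}$ for $j>c$. Applying (1) from the left and from the right, this is equivalent to
$$\tilde X_j=X_j\quad(j\le c),\qquad\tilde X_j=X_{j-k}\quad(j\ge c-\ell+2).$$
These conditions force $X_j=X_{j-k}$ on $[c-\ell+2,c]$. That equality fails on $[1,k]$ and at $m+1$, so the interval lies in $[k+1,m]$, and hence in a site. Conversely, whenever the interval lies in a site, the conditions say exactly that $\tilde{\boldsymbol x}$ is obtained by extending that site. ∎

A subset of an Abelian group is a *Sidon set of order $t$* if distinct multisets of at most $t$ of its elements have distinct sums. For every $m$ there is such a set of size $m$ in a group of order $O(m^t)$ [3]. Applied to the entries of $\sigma$, as in [8], [14], it gives
$$r(n,\ell)\le t\log n+O(1).\tag{3}$$

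## III. The Structure of Confusable Sequences

In this section we split the difference between confusable sequences into clusters that depend on disjoint parts of $\boldsymbol x$. Each cluster either imposes about $\ell$ equations on $\boldsymbol x$, or uses at least two duplications on each side.

Put $\kappa=2tk$ and $\ell_0=10t\kappa$, and assume that $\ell\ge\ell_0$. For $\ell<\ell_0$, all the upper bounds of Section IV follow from (3).

**Definition 4.** A *pattern* is a tuple $P=(c_1,\dots,c_w;s_0,\dots,s_w)$ with $1\le w\le2t$, where
$$\ell-tk\le c_1<\dots<c_w\le n+tk,\qquad s_e\in k\mathbb Z\cap[-tk,tk],\qquad s_e\ne s_{e-1}.$$
Its *weight* is $\operatorname{wt}(P)=\sum_{e=1}^w|s_e-s_{e-1}|/k$.

A residue $u$ modulo $\ell$ is *clear* if its cyclic distance from every $c_e$ exceeds $\kappa$. For clear $u$, let $j_e(u)$ be the integer congruent to $u$ in the open interval $(c_e-\ell+\kappa,c_e-\kappa)$, and set
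$$F_u=\sum_{e=1}^w\big(X_{j_e(u)-s_{e-1}}-X_{j_e(u)-s_e}\big).$$
All the indices here lie in $[n]$. The pattern is *narrow* if some $F_u$ is zero as a formal combination of the $X_j$, and *wide* otherwise. It *occurs* in $\boldsymbol x$ if:

- **(a)** $F_u=0$ for every clear $u$;
- **(b)** whenever $c_{e+1}-c_e>4\ell$, the letters $x_j$ with $j\in[c_e,c_{e+1}-\ell]$ are constant on some residue class modulo $\ell$.

**Lemma 5.** Let $\boldsymbol x,\boldsymbol x'$ be confusable, and let $i_1<\dots<i_w$ be the support of $\delta$. Put $c_e=p_{i_e}$ and $s_e=k(\delta_{i_1}+\dots+\delta_{i_e})$, so that $s_0=s_w=0$. This data splits into consecutive patterns $(c_{f+1},\dots,c_{f'};s_f,\dots,s_{f'})$, called *clusters*, with the following properties.

1. Every cluster occurs in $\boldsymbol x$, and positions $c_e$ from different clusters are more than $4\ell$ apart.
2. Every narrow cluster has $s_f=s_{f'}$ and weight at least $4$.
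3. The weights sum to $\|\delta\|_1$, and $\boldsymbol x$ and the clusters determine $\boldsymbol x'$.

*Proof.* Both $|s_e|$ and $|s_e-s_{e-1}|$ are at most $tk$. A zero at position $j$ of the derivative requires the windows ending at $j-k$ and $j$ to contain equally many letters. Since $n\ge\ell+k$, this means that $\ell+k\le j\le n$. Gap $i_e$ is nonempty in $\boldsymbol x$ or in $\boldsymbol x'$, and $p'_{i_e}=c_e+s_{e-1}$. Therefore $\ell-tk\le c_e\le n+tk$.

*Alignment.* Set $c_0=-\infty$ and $c_{w+1}=\infty$. We claim that
$$R'_{j+s_e}=R_j\qquad\text{for }c_e+tk\le j\le c_{e+1}.\tag{4}$$
If $j\notin[n+\ell-1]$, then $e\in\{0,w\}$ and both sides vanish. Otherwise let $p_i\le j<p_{i+1}$. We then have $p'_i\le j+s_e<p'_{i+1}$. For $i\ne i_e$ this is immediate from the definition of $s_e$, and for $i=i_e$ it follows from $|s_e-s_{e-1}|\le tk$. Now (2) gives (4).

Define
$$E_e(j)=X'_j-X_{j-s_e},\qquad I_e=(c_e-\ell+\kappa,\ c_{e+1}-\kappa).$$
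By (1) and (4), $E_e$ has period $\ell$ on $I_e$. In particular, $E_0$ vanishes on $I_0$ and $E_w$ vanishes on $I_w$.

Call $e$ a *cut* if $c_{e+1}-c_e>4\ell$ and $E_e$ vanishes on $I_e$. Then $0$ and $w$ are cuts. We take one cluster for each pair of consecutive cuts $f<f'$. The separation in part 1 and the assertions of part 3 are immediate.

*Occurrence.* Fix a cluster and a residue $u$ that is clear for it, and write $j_e=j_e(u)$. We have $j_e\in I_{e-1}\cap I_e$, so $E_e(j_e)=E_e(j_{e+1})$ for $f<e<f'$. Hence
$$F_u=\sum_{e=f+1}^{f'}\big(E_e(j_e)-E_{e-1}(j_e)\big)=E_{f'}(j_{f'})-E_f(j_{f+1})=0,$$
which is (a).

Suppose that $f<e<f'$ and $c_{e+1}-c_e>4\ell$. For $j\in I_e$, both $j$ and $j-s_e$ lie in $[n]$. Since $e$ is not a cut, $E_e$ equals a fixed $\mathsf z_a-\mathsf z_b\ne0$ on some residue class in $I_e$. On this class $x_{j-s_e}=b$. As $I_e-s_e$ contains $[c_e,c_{e+1}-\ell]$, we obtain (b).

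*Narrow clusters.* Let $F_u$ be formally zero. Group the indices $e$ by the value of $j_e$, which is nondecreasing in $e$. The terms of each group telescope to some $X_{j-s}-X_{j-s'}$. Different groups involve different variables, because $\ell>2tk$. So $s=s'$ in every group. It follows that $s_f=s_{f'}$, that the weight is even, and that every group has at least two members.

Suppose that the weight is $2$. Then $f'=f+2$ and $j_{f+1}=j_{f+2}$, so $I_f$ and $I_{f'}$ overlap. The function $E_f=E_{f'}$ vanishes on their union, which contains $[c_{f+1}-2\ell,c_{f+2}+2\ell]$. Hence, for every $j\in[c_{f+1},c_{f+2}]$, the derivative of $\mathcal R(\boldsymbol x')$ at $j+s_f$ equals the derivative of $\mathcal R(\boldsymbol x)$ at $j$. For $i=i_{f+1}$ we have $p_i=c_{f+1}$, $p_{i+1}\le c_{f+2}$ and $p'_i=p_i+s_f$. So gap $i$ has the same length in both sequences, contradicting $\delta_i\ne0$. ∎

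Call $\boldsymbol x$ *regular* if it is not constant on any arithmetic progression with difference $\ell$ and at least $2\log n+1$ terms. By the union bound, a uniform $\boldsymbol x$ is regular with probability at least $1-1/n$. Put
$$D\triangleq\lceil2t\ell(2\log n+4)\rceil.$$

**Lemma 6.** Let $\boldsymbol x$ be uniform on $\mathbb Z_q^n$.

1. Patterns that are pairwise more than $4\ell$ apart occur independently.
2. There is a constant $K=K(q,k,t)$ such that
$$\sum_P\Pr(P\text{ occurs})\le Kn\ell^{4t},\qquad\sum_{P\text{ wide}}\Pr(P\text{ occurs})\le Kn\ell^{4t}q^{-\ell}.$$
3. If $\boldsymbol x$ is regular, the indices $i_e$ of any one cluster lie among $D$ consecutive integers.

*Proof.* Condition (a) involves only positions in $\bigcup_e(c_e-\ell,c_e)$. The conditions in (b) involve intervals that are disjoint from this set and from each other. These conditions are therefore independent. They all concern positions in $(c_1-\ell,c_w)$, which proves part 1.

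Let $g=c_{e+1}-c_e>4\ell$. Every residue class meets $[c_e,c_{e+1}-\ell]$ in at least $g/\ell-2$ positions. Thus the corresponding condition in (b) has probability at most $\ell q^{4-g/\ell}$. For $g\le4\ell$ this expression is at least $1$, so we may use it for every $g$. Its sum over $g\ge1$ is $O(\ell^2)$. There are $O(n)$ choices for $w$, $c_1$ and the $s_e$, which gives the first bound in part 2.

For the second bound, it suffices to show that (a) has probability $O(q^{-\ell})$ when $P$ is wide. There are at least $\ell-2t(2\kappa+1)$ clear residues, and they form arcs of the cycle $\mathbb Z_\ell$. Within an arc, $F_{u+1}$ is obtained from $F_u$ by increasing all indices by one. Every index in $F_u$ is within $tk$ of $u$ modulo $\ell$, so forms from different arcs share no variable. Hence the largest indices having a nonzero coefficient in the various $F_u$ are all distinct. Reveal $\boldsymbol x$ from left to right. Each equation $F_u=0$ leaves at most one value for the letter at its largest index. So (a) has probability at most $q^{-\ell+2t(2\kappa+1)}$.

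Finally, for regular $\boldsymbol x$, condition (b) forces $g\le\ell(2\log n+4)$ within a cluster. Since $i_{e+1}-i_e\le c_{e+1}-c_e$, part 3 follows. ∎

## IV. Correcting Errors with Less Redundancy

### A. Several duplications

The code behind (3) gives each gap its own element of a Sidon set. To use a smaller set we must let gaps share elements. We reserve private elements for the gaps that can carry a cluster of weight one, and assign the other elements at random. The reserved gaps have to be recognizable from the nucleus, so that confusable sequences agree on them.

Assume that $k<q$. Call gap $i$ *marked* if some $k$ letters account for at least $\ell-2\kappa$ of the symbols counted by $R_{p_i}$. By (2), this depends only on the nucleus. Put $\Lambda=n(k/q)^\ell$.

**Lemma 7.** Let $k<q$ and $\ell\ge\ell_0$. The gap of a cluster of weight one is marked. A uniform $\boldsymbol x$ has $O(\ell^{2\kappa}\Lambda)$ marked gaps in expectation.

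*Proof.* For a cluster $(c;s,s\pm k)$, condition (a) says that $x_{j-s}=x_{j-s\mp k}$ for all $j\in(c-\ell+\kappa,c-\kappa)$. So the window ending at $c$ contains a factor of period $k$ and length at least $\ell-2\kappa$. This factor uses at most $k$ letters.

For the second claim, a given window has the property that defines marking with probability at most $\binom qk\binom{\ell}{2\kappa}(k/q)^{\ell-2\kappa}$. There are fewer than $2n$ windows. ∎

**Construction A.** Let $\{b_1,\dots,b_{2M}\}$ be a Sidon set of order $t$ in a group $G$ of order $O(M^t)$, and let $\xi:[n+\ell]^2\to[M]$ be a function. For a nucleus with at most $M$ marked gaps, define the labels
$$\nu(i,h)=\begin{cases}a&\text{if $i$ is the $a$-th marked gap,}\\M+\xi(i,h)&\text{if $i$ is unmarked.}\end{cases}$$
For a sequence with this nucleus, define the syndrome
$$\Phi(\boldsymbol x)=\sum_i\sum_{h=1}^{\sigma_i(\boldsymbol x)}b_{\nu(i,h)}.$$
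Call $\boldsymbol x$ *bad* if it has more than $M$ marked gaps, or if it is confusable with a sequence of the same syndrome. The code consists of the sequences that are not bad and have a prescribed syndrome.

This code corrects $t$ duplications by definition. It remains to show that few sequences are bad.

**Theorem 8.** If $k<q$, then
$$r(n,\ell)\le t\max\Big\{\log n-(1-\log k)\ell,\ \tfrac12\log n\Big\}+O(\log\ell).$$
If also $t\le3$, the term $\frac12\log n$ may be replaced by $0$.

*Proof.* By (3) we may assume that $\ell\ge\ell_0$. Take $M=\lceil\ell^C\max\{\Lambda,\sqrt n\}\rceil$ for a large constant $C$. Choose $\boldsymbol x$ and all values of $\xi$ independently and uniformly. By Lemma 7 and Markov's inequality, $\boldsymbol x$ has more than $M$ marked gaps with probability at most $1/4$.

Fix a confusable pair with at most $M$ marked gaps, and let $\|\delta\|_1=2v$. After cancelling common terms, $\Phi(\boldsymbol x')-\Phi(\boldsymbol x)$ is a sum over $v\le t$ pairs $(i,h)$, minus a sum over $v$ other pairs. It vanishes only if the two multisets of labels coincide.

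If $\delta_i\ne0$ for a marked gap $i$, its label appears in exactly one of the multisets, so the syndromes differ. By Lemma 7 this covers every pair with a cluster of weight one. If $\delta$ vanishes on the marked gaps, the $2v$ labels are independent and uniform. The multisets then coincide with probability at most $t!\,M^{-v}$.

By Lemma 5, we may therefore take a union bound over tuples of separated patterns, each of which is wide of weight at least $2$, or has weight at least $4$. Let $\theta$ be the sum of $\Pr(P\text{ occurs})M^{-\operatorname{wt}(P)/2}$ over such patterns. Lemma 6 gives
$$\theta\le K\ell^{4t}\Big(\frac{nq^{-\ell}}M+\frac n{M^2}\Big)\le2K\ell^{4t-C}.\tag{5}$$
Separated patterns occur independently. Hence the probability that $\boldsymbol x$ is confusable with a sequence of the same syndrome is at most $t!\sum_{b\ge1}\theta^b$, which is at most $1/4$ for large $C$. For some $\xi$, at least $q^n/2$ sequences are thus not bad. Some syndrome is shared by at least $q^n/(2|G|)$ of them, which proves the first claim.

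Now let $t\le3$. If $\ell\le\frac12\log n$, then $\Lambda\ge\sqrt n$ and there is nothing more to prove. Otherwise $\log D=O(\log\ell)$. Declare irregular sequences bad, and append to the syndrome the value
$$\sum_i\sigma_i(\boldsymbol x)\,b'_{i\bmod D},$$
where $\{b'_0,\dots,b'_{D-1}\}$ is a Sidon set of order $t$ in a group of order $O(D^t)$. This costs $O(\log\ell)$ symbols.

If a regular $\boldsymbol x$ and a confusable $\boldsymbol x'$ agree on this value, then $\delta$ sums to zero on every residue class modulo $D$. The indices of one cluster are distinct modulo $D$, so its weight is at most the total weight of the other clusters. Every cluster therefore has weight at most $t\le3$, and is wide. The term $n/M^2$ disappears from (5), and the same argument works with $M=\lceil\ell^C\max\{\Lambda,1\}\rceil$. ∎

### B. A single duplication

For $t=1$ we can remove the dependence on $k$. We apply a checksum of Levenshtein's type [9] to the sites alone.

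**Theorem 9.** If $t=1$, then $r(n,\ell)\le\lambda+O(\log\ell)$ for every $k$.

*Proof.* Assume again that $\ell\ge\ell_0$. The *core* of $\boldsymbol x$ is obtained by keeping $x_1,\dots,x_k$ and shortening each site, by a multiple of $k$, to a length in $[\ell-1,\ell+k-2]$. Suppose that the $a$-th site is shortened by $k\tau_a(\boldsymbol x)$. We need two facts about a confusable pair $\boldsymbol x,\boldsymbol x'$.

*First, if the cores are equal, then $\tau(\boldsymbol x')-\tau(\boldsymbol x)$ is a difference of two distinct unit vectors.* By Lemma 3, extending a site that ends at $c$ increases $\sigma_i$ by one, where $i$ is the number of nonzero entries of the derivative up to position $c$. Extensions only insert zeros, so the gap attached to a site does not change when sites are extended. Distinct sites are attached to distinct gaps, since otherwise two different sequences would have the same read vector. Thus $\|\tau(\boldsymbol x')-\tau(\boldsymbol x)\|_1=\|\delta\|_1=2$. The entries sum to zero because the lengths are equal.

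*Second, if the cores differ, then there is exactly one cluster, and it is wide.* The total weight is $2$, so a single cluster is wide by Lemma 5. Suppose instead that there are two clusters. In the notation of the proof of Lemma 5, $e=1$ is a cut and $s_1=\pm k$. Put $c=c_1+2\ell$ and
$$\tilde{\boldsymbol x}=(x'_1,\dots,x'_c,x_{c-s_1+1},\dots,x_n).$$
Since $E_1$ vanishes on $I_1$, we have $\tilde X_j=X'_j$ for $j\le c+\ell$, and $\tilde X_j=X_{j-s_1}$ for $j\ge c-\ell$. So the derivative of $\mathcal R(\tilde{\boldsymbol x})$ is that of $\mathcal R(\boldsymbol x)$ with the length of gap $i_1$ changed by $s_1$. It is also that of $\mathcal R(\boldsymbol x')$ with the length of gap $i_2$ changed by $s_1$. By Lemma 3, all three sequences have the same core.

Now take $M=\lceil\ell^Cq^\lambda\rceil$. Choose an independent uniform value $\xi(\cdot)\in\mathbb Z_M$ for every core, and set
$$\Phi(\boldsymbol x)=\xi(\operatorname{core}(\boldsymbol x))+\sum_a a\,\tau_a(\boldsymbol x)\pmod M.$$
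A uniform $\boldsymbol x$ has at most $nq^{1-\ell}$ sites in expectation. For large $C$, it therefore has at most $M$ sites with probability at least $3/4$. By the first fact, such an $\boldsymbol x$ differs in syndrome from every confusable sequence with the same core.

By the second fact and Lemma 6, the expected number of confusable sequences with a different core and the same syndrome is at most $Kn\ell^4q^{-\ell}/M\le1/4$. Discarding the exceptional sequences and taking the most frequent syndrome gives, for some $\xi$, a code of size at least $q^n/(2M)$. ∎

### C. List decoding

**Theorem 10.** For all $k$, $t$ and $L\ge1$,
$$r_L(n,\ell)\le t\lambda+\frac tL\log n+O(\log\ell+\log\log n).$$

*Proof.* Assume that $\ell\ge\ell_0$. Let $T$ consist of the regular sequences in which at most $H=4Kn\ell^{4t}q^{-\ell}$ wide patterns occur. By Lemma 6 and Markov's inequality, $|T|\ge q^n/2$.

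Fix $\boldsymbol x\in T$ and $\boldsymbol z\in B(\boldsymbol x)$, and consider any $\boldsymbol x'\ne\boldsymbol x$ of length $n$ with $\boldsymbol z\in B(\boldsymbol x')$. We can have $\delta_i>0$ only at the at most $t$ gaps that were lengthened to produce $\boldsymbol z$. The clusters containing a positive entry of $\delta$ lie within distance $D$ of these gaps, so they can be chosen in $D^{O(1)}$ ways. Every other cluster has only negative entries, and is wide by part 2 of Lemma 5. There are at most $t$ such clusters. Thus the number of possible $\boldsymbol x'$ is at most $V=D^{O(1)}(H+1)^t$.

We also have $|B(\boldsymbol x)|\le Z\triangleq(2n)^t$. Color $\mathbb Z_q^n$ independently and uniformly with $J=\lceil V(2Z)^{1/L}\rceil$ colors. Discard $\boldsymbol x\in T$ if, for some $\boldsymbol z\in B(\boldsymbol x)$, at least $L$ of the sequences $\boldsymbol x'$ above share its color. This happens with probability at most $Z(V/J)^L\le1/2$. The surviving sequences of any one color form a code of list size $L$. For some coloring, one of these codes has size at least $q^n/(4J)$. ∎

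### D. A lower bound

We now pack spheres using only the extensions of sites. This idea was used for one deletion in long runs in [2], and a related argument appears in [6].

**Theorem 11.** For all $k$, $t$ and $L\ge1$,
$$r_L(n,\ell)\ge t\lambda-\log L-O(\log\ell).$$

*Proof.* If $\boldsymbol x$ is uniform, then so is $\partial\boldsymbol x$. Cut $\partial\boldsymbol x$ into blocks of length $\ell$. Blocks of the form $0^{\ell-1}a$ with $a\ne0$ belong to distinct sites. Their number is binomial, with mean
$$\mu=\lfloor(n-k)/\ell\rfloor(q-1)q^{-\ell}.$$
If $\mu<2t$, then $\lambda=O(\log\ell)$ and the claim is trivial. Otherwise, by the Chernoff bound, all but $e^{-\mu/8}q^n$ sequences have at least $\mu/2$ sites.

For such an $\boldsymbol x$, extending $t$ distinct sites yields $\Omega(\mu^t)$ different sequences of length $n+tk$. By Lemma 3, their read vectors all lie in $B(\boldsymbol x)$. A code $\mathcal C$ of list size $L$ therefore satisfies
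$$|\mathcal C|\le e^{-\mu/8}q^n+O(Lq^{n+tk}\mu^{-t})=O(Lq^n\mu^{-t}).$$
Taking logarithms, and using $r_L\ge0$ when $\lambda=0$, completes the proof. ∎

Combining Theorem 11 with (3) and Theorems 8–10 gives the following.

**Corollary 12.**

1. For every $k$, $t$ and fixed $\ell$, the optimal redundancy is $t\log n+O(1)$, where the constant may now depend on $\ell$.
2. We have $r(n,\ell)=t\lambda+O(\log\ell)$ in each of these cases: $t=1$; $k=1$ and $t\le3$; $k=1$ and $\ell\le\frac12\log n$.
3. For every $k$ and $t$, and $L=\lceil\log n\rceil$, we have $r_L(n,\ell)=t\lambda+O(\log\ell+\log\log n)$.

## V. Correcting Errors with a Long Window

Call $\ell=\ell(n)\le\sqrt n$ *long* if $n\ell^{4t}q^{-\ell}\to0$. This holds, for example, if $\ell\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$. For long windows, typical sequences contain no wide patterns.

**Theorem 13.** Let $\ell$ be long. For every $k$, we have $r(n,\ell)=o(1)$ if $t=1$, and
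$$r(n,\ell)\le(\lfloor t/2\rfloor-1)\log n+O(\log\ell)\qquad\text{if }t\ge2.$$

*Proof.* Let $T$ consist of the regular sequences in which no wide pattern occurs. By Lemma 6, $|T|=(1-o(1))q^n$. If two members of $T$ are confusable, all their clusters are narrow. There are then at most $b=\lfloor t/2\rfloor$ clusters, since each has weight at least $4$. For $t=1$ this shows that $T$ itself is a code.

For $t\ge2$ we use Varshamov's greedy choice of parity checks. Consider the nonzero vectors $\delta\in\mathbb Z^{n+\ell}$ with $\|\delta\|_1\le2t$ whose support is covered by $b$ intervals of length $D$. At most $V=(2n)^{b-1}D^{O(1)}$ of them have a given last nonzero coordinate. Take a prime $p>\max\{V,2t\}$ with $p=O(V)$.

Choose $a_1,a_2,\dots\in\mathbb Z_p$ in order, so that $\sum_i\delta_ia_i\ne0$ for all these vectors. This is possible because each vector whose last nonzero coordinate is $i$ excludes just one value of $a_i$. The members of $T$ with a prescribed value of $\sum_i\sigma_i(\boldsymbol x)a_i$ form a code, and one of these codes has size at least $|T|/p$. Since $\ell\ge\log n$, we have $\log D=O(\log\ell)$. ∎

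For the lower bound we generalize Example 2. Let $A_Q(m,d)$ be the largest size of a $Q$-ary code of length $m$ and minimum Hamming distance at least $d$.

**Lemma 14.** Let $Q\ge2$, and suppose that $W\triangleq(Q+1)k+1\le\ell$. Put
$$\mu=\lfloor n/(3\ell)\rfloor Qq^{-3W},\qquad m=\lceil\mu/2\rceil.$$
Then every code $\mathcal C$ that corrects $t$ duplications satisfies
$$\frac{|\mathcal C|}{q^n}\le e^{-\mu/8}+\frac{A_Q(m,\lfloor t/2\rfloor+1)}{Q^m}.$$

*Proof.* For $i\in[Q]$, let
$$\boldsymbol v_i=(10^{k-1})^i\,0^k\,(10^{k-1})^{Q-i}\,1.$$
These are distinct words of length $W$, each with $Q+1$ ones. Cut $\boldsymbol x$ into $\lfloor n/(3\ell)\rfloor$ slots, each made of three consecutive blocks of length $\ell$, and a remainder. Call a slot *active with value $i$* if its first and third blocks begin with $0^W$ and its second block begins with $\boldsymbol v_i$.

By (1), on the first $W$ positions of the second block of such a slot, the increments of the read vector are $(\mathsf z_1-\mathsf z_0)\boldsymbol v_i$. On the first $W$ positions of the third block they are the negatives of these. In each of the two stretches, the read vector thus passes through $Q+1$ values. It holds the $i$-th value for $2k$ steps, and each of the others among the first $Q$ for $k$ steps. Outside these stretches it does not depend on $i$.

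Suppose that two sequences differ only in the value of one slot, which is $i$ in the first and $i'$ in the second. In both stretches, duplicate $k$ copies of the $i'$-th value in the first read vector, and $k$ copies of the $i$-th value in the second. The results coincide, and each side has used two duplications. Hence sequences that differ only in the values of at most $\lfloor t/2\rfloor$ active slots are confusable.

Partition $\mathbb Z_q^n$ into classes by fixing everything except the values of the active slots. A class with $a$ active slots is a copy of $[Q]^a$, and $\mathcal C$ meets it in a code of minimum distance at least $d=\lfloor t/2\rfloor+1$. By shortening, $A_Q(a,d)/Q^a$ is nonincreasing in $a$. For uniform $\boldsymbol x$, the number $a$ is binomial with mean $\mu$, so $a<m$ with probability at most $e^{-\mu/8}$. ∎

**Theorem 15.** For all $k$ and $t$,
$$r(n,\ell)\ge\lfloor t/4\rfloor\log(n/\ell)-O(1).$$
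If $\ell\ge\log n$, then also $r(n,\ell)\ge\lfloor t/2\rfloor\log\log n-O(1)$.

*Proof.* For $\ell\le3k$, the first claim follows from Theorem 11. Otherwise apply Lemma 14 with $Q=2$, so that $\mu=\Theta(n/\ell)$. The Hamming bound gives $A_2(m,\lfloor t/2\rfloor+1)=O(2^mm^{-\lfloor t/4\rfloor})$, and the first claim follows.

For the second claim take $Q=\lfloor(\log n)/(24k)\rfloor$. Then $W\le\ell$ and $q^{3W}=O(n^{1/8})$, so $\mu=\Omega(n^{3/8})$. By the Singleton bound, $|\mathcal C|/q^n\le e^{-\mu/8}+Q^{-\lfloor t/2\rfloor}$. ∎

**Corollary 16.** Let $\ell$ be long, and let $k$ be arbitrary. For $t\le5$,
$$r(n,\ell)=\lfloor t/4\rfloor\log n+O(\log\ell).$$
For $t\in\{2,3\}$ and $\ell\le(\log n)^{O(1)}$, we have $r(n,\ell)=\Theta(\log\log n)$.

**Remark 17.** For $t\ge4$, the formula $r=t\lambda+O(\log\ell)$ fails when $\ell\sim\alpha\log n$ with $\alpha>1-\lfloor t/4\rfloor/t$. So some restriction on $\ell$ is necessary in the last case of Corollary 12(2).

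Lemma 14 also explains the constant $\frac12$ there. Define
$$\rho(Q,d)=\liminf_{m\to\infty}\frac{m-\log_QA_Q(m,d)}{\log_Qm}.$$
If the formula held for all $t$ at some $\alpha\in(\frac12,1)$, then taking $t=2(d-1)$ would give $\rho(Q,d)\le2(1-\alpha)(d-1)$ for every $Q$. For large $d$, this would improve by a constant factor on Yekhanin's recent bound $\rho(Q,d)\le d-3$, which holds for all $Q\ge2$ and $d\ge4$ [13].

**Table I.** The optimal redundancy $r(n,\ell)$ up to an additive $O(\log\ell)$, for fixed $q,k,t$ and $2\le\ell\le\sqrt n$. Here $\lambda=\max\{\log n-\ell,0\}$.

| $k$ | $t$ | $\ell$ | Redundancy | Comment |
|---|---|---|---|---|
| any | any | any | $\ge\max\{t\lambda,\lfloor t/4\rfloor\log n\}$ | Theorems 11 and 15 |
| any | any | fixed | $=t\log n$ | Corollary 12; known for $\ell\mid k$ [14] |
| any | $1$ | any | $=\lambda$ | Corollary 12 |
| $1$ | $\le3$ | any | $=t\lambda$ | Corollary 12 |
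| $1$ | any | $\le\frac12\log n$ | $=t\lambda$ | Corollary 12 |
| $<q$ | any | any | $\le t\max\{\log n-(1-\log k)\ell,\frac12\log n\}$ | Theorem 8 |
| any | $\le5$ | long | $=\lfloor t/4\rfloor\log n$ | Corollary 16 |
| any | $\ge6$ | long | $\le(\lfloor t/2\rfloor-1)\log n$ | Theorem 13 |

## VI. Conclusion

The expression $t\log n+O(1)$ gives the optimal redundancy for every fixed window, but its constant term can hide a substantial saving. In the cases of Corollary 12(2), each position of the window is worth $t$ symbols, up to a logarithmic correction, until the redundancy is exhausted. A long window makes one duplication free. From four duplications onward, unique decoding needs $\Theta(\log n)$ symbols for every $\ell\le\sqrt n$.

Our bounds do not meet in three ranges. The first is $k\ge2$ and $t\ge2$, with a window that grows but is not long. Construction A must recognize potential sites from the nucleus, and for $k\ge2$ our test accepts too many gaps. The second is $k=1$ and $t\ge4$, with a window longer than $\frac12\log n$ that is not long. The third is $t\ge6$ with a long window, where Lemma 14 ties the problem to nonbinary codes of fixed distance. Finally, we have not given efficient encoders, and it would be useful to obtain the same savings with explicit codes.
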